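# Amortized Sub-Optimality Approximations for Undirected Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an undirected graph with $n$ vertices, $m$ edges, and terminals $s$ and $t$, the sub-optimality problem for minimum cuts asks, for every vertex and each side, for the best $s$–$t$ cut placing the vertex on that side. Solving these problems separately takes about $n$ maximum flows, while a Gomory–Hu tree approximates them within a factor 2. This paper gives a randomized algorithm that approximates all of them within $1+\varepsilon$, using one Gomory–Hu tree and $O(\varepsilon^{-2}\log^4 n)$ minimum cut computations. The solutions are returned in implicit form. For fixed $\varepsilon$ and polynomially bounded integer capacities, the expected running time is $O(m)+n^{1+o(1)}$. In contrast, computing the exact values requires time $m^{2-o(1)}$ on sparse graphs under the Orthogonal Vectors conjecture.

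## 1 Introduction

An optimal solution is often only the first thing asked of a solver. A constraint propagator must know which values still belong to good solutions, and a system running in a changing environment must know what it would cost to reverse each decision. Both need one optimum for every variable and value, usually with time for only a few optimizations.

Bent, Katriel, and Van Hentenryck [3] formalized this task as the sub-optimality approximation problem. They call an algorithm strongly amortized when it handles all variables and values in the time of a single optimization, and they gave constant factor sub-optimality approximations for metric TSPs, packet scheduling, and metric $k$-medians. The notion is especially demanding for problems that can be solved in almost linear time, since it then leaves almost no time per variable. This paper considers the minimum $s$–$t$ cut problem and asks: *how accurately can all forced optima be computed in about the time of one?*

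Known techniques give partial answers. The residual graph of a maximum flow identifies the vertices that can change sides at no cost [15]. Kohli and Torr [10] compute the other values exactly, with one flow update per vertex. Parametric flows [8] amortize a sequence of problems with nested source sets, but the sets $\{s,v\}$ are not nested. Finally, a Gomory–Hu tree [9] can now be built in almost linear time [2], and it yields a factor 2 (see Section 4). No better factor seems to have been known within this time bound.

The paper proves three results for undirected graphs. First, $O(\varepsilon^{-2})$ additional cuts, whatever the size of the graph, reduce the factor from 2 to $1+\varepsilon$, and this number is tight. Second, a randomized algorithm achieves the factor $1+\varepsilon$ with $O(\varepsilon^{-2}\log^4 n)$ minimum cut computations beyond the tree. For fixed $\varepsilon,\delta>0$ and polynomially bounded integer capacities, it can be made to run in expected linear time when $m\ge n^{1+\delta}$. Third, under the Orthogonal Vectors conjecture, the factor cannot be 1 and the dependence on $1/\varepsilon$ cannot be polylogarithmic.

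Section 2 gives the definitions and Section 3 describes some applications. Section 4 proves the structural result, Section 5 presents the algorithm, and Section 6 contains the lower bounds.

## 2 Strongly Amortized Approximation Schemes

This section adapts the definitions of [3] to algorithms that treat all variables together. For a minimization problem $\mathcal O$, the problem obtained by assigning value $d$ to variable $x$ is written $\mathcal O[x\leftarrow d]$.

**Definition 1 (The Full Sub-Optimality $\beta$-Approximation Problem).** *The input is a problem $\mathcal O$ and one of its optimal solutions. The output consists, for every variable $x$ and value $d$, of a number $F_{x,d}$ and a solution $\sigma_{x,d}$ of $\mathcal O[x\leftarrow d]$ satisfying*

$$cost(\sigma_{x,d})\le F_{x,d}\le\beta\cdot opt(\mathcal O[x\leftarrow d]).$$

Writing all these solutions down would take quadratic time. They are therefore returned implicitly, through a data structure that reports the value of any variable in any $\sigma_{x,d}$ in constant time.

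**Definition 2 (Strongly Amortized Scheme).** *Let $\mathcal A$ be an algorithm solving a class $\mathcal C$ of problems in time $O(g)$. A randomized algorithm is a strongly amortized scheme wrt $\mathcal A$ on $\mathcal C$ if, for every fixed $\varepsilon>0$, it runs in expected time $O(g)$ and solves the full sub-optimality $(1+\varepsilon)$-approximation problem with high probability.*

Here and below, high probability means $1-O(1/n)$, and $0<\varepsilon\le1$.

## 3 Applications

This section describes three uses of the results. In all of them the graph is undirected, $S^*$ is the source side of a minimum $s$–$t$ cut, and $\lambda$ is its capacity.

**Approximate Filtering** Consider a constraint stating that Boolean variables describe an $s$–$t$ cut of capacity at most $\mu$, where $\mu\ge\lambda$. Approximate consistency, in the spirit of [16], asks to keep every value that appears in a solution, and to keep only values that appear in a cut of capacity at most $(1+\varepsilon)\mu$. Proposition 4 with $\theta=\varepsilon\mu$, applied once for each side, achieves this with high probability. It uses a Gomory–Hu tree and $O(\varepsilon^{-1}\log^4 n)$ minimum cuts.

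**Solution Repair** Suppose that an edge of capacity $\Delta$ is added between two non-terminals $u$ and $v$. The cut $S^*$ remains optimal if it does not separate them, so assume that $u\in S^*$ and $v\notin S^*$. The new optimum is then the smallest of $\lambda+\Delta$, the old optimum with $v$ on the side of $s$, and the old optimum with $u$ on the side of $t$. Indeed, these three cases cover all cuts. Moreover, by submodularity, replacing an $s$–$t$ cut $X$ by $X\cup S^*$ or by $X\cap S^*$ does not increase its old capacity, so the last two values can be attained without cutting the new edge. Hence, after one run of the algorithm, the effect of any single insertion is approximated within $1+\varepsilon$ in constant time.

**Confidence in Binary Labelings** When a minimum cut represents a labeling of least energy, the forced optima are called min-marginals and measure the confidence in each label [10]. The algorithm approximates all of them at once. Note that its error is relative to the forced optimum, as in [3], and not to the difference between the forced optimum and $\lambda$.

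## 4 The Minimum Cut Problem

**The Optimization Problem** The input is a connected undirected graph $G=(V,E)$ with positive capacities and two terminals $s$ and $t$. For $X\subseteq V$, let $c(X)$ be the total capacity of the edges with exactly one endpoint in $X$. This function is submodular:

$$c(X\cup Y)+c(X\cap Y)\le c(X)+c(Y).$$

An $s$–$t$ cut is a set containing $s$ but not $t$, and the goal is to find one of minimum capacity. There is one variable for each non-terminal, and its value is the side of that vertex.

For disjoint nonempty sets $P$ and $Q$, define

$$\kappa(P,Q)=\min\{c(X)\mid P\subseteq X\subseteq V\setminus Q\}.$$

A *minimum cut computation* returns this value and the unique inclusion-wise smallest set attaining it. It consists of a maximum flow in a contraction of $G$, followed by a search of the residual graph.

**The Sub-Optimality Approximation Problem** An optimal cut $S^*$ of capacity $\lambda>0$ is given. For each non-terminal $v$, the problem is to approximate

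$$f(v)=\kappa(\{s,v\},\{t\}).$$

Let $X_v$ be the smallest cut attaining $f(v)$. Forcing vertices to the side of $t$ is the same problem with $s$ and $t$ exchanged, so only $f$ is discussed.

**A Factor 2 Approximation** Let $\ell(v)=\kappa(\{v\},\{t\})$. In a Gomory–Hu tree [9] rooted at $t$, the lightest edge on the path from $v$ to $t$ has weight $\ell(v)$, and the subtree $C_v$ below this edge satisfies $c(C_v)=\ell(v)$. One traversal finds these edges for all $v$, and preorder numbers decide membership in $C_v$ in constant time. We call $S^*\cup C_v$ the *basic solution* of $v$.

**Proposition 1.** [Basic Solutions] *For every non-terminal $v$,*

$$\max(\lambda,\ell(v))\le f(v)\le c(S^*\cup C_v)\le\lambda+\ell(v)\le 2f(v).$$

*Proof.* The cut $X_v$ separates both $s$ and $v$ from $t$, which gives the first and last inequalities. The set $S^*\cup C_v$ contains $s$ and $v$ but not $t$, and each edge leaving it leaves $S^*$ or $C_v$. $\square$

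The factor 2 is approached by a star whose leaves $s$, $v$, and $t$ are attached with capacities $K$, $K$, and $K+1$.

**Correcting the Basic Solutions** The basic solution may be poor for many vertices. The key observation is that a few cuts serve all of these vertices. It follows from the next inequality, whose case $k=3$ is the classical three-set inequality for cuts [14].

**Lemma 1.** *Let $X_1,\dots,X_k\subseteq V$. Let $Y_i$ be the set of vertices belonging to $X_i$ and to no other $X_j$, and let $Z_r$ be the set of vertices belonging to at least $r$ of the sets. Then*

$$\sum_{i=1}^k c(Y_i)+\sum_{r=3}^k c(Z_r)\le\sum_{i=1}^k c(X_i).$$

*Proof.* We count how often an edge appears on each side. Let $I$ and $J$ be the sets of indices $i$ such that $X_i$ contains its first and second endpoint respectively. If $I=J$, the edge does not appear. Otherwise, assume that $a=|I|\le|J|=b$. The edge appears $|I\triangle J|\ge b-a$ times on the right. On the left, it appears in the first sum once for each singleton among $I$ and $J$, and in the second sum once for each $r\ge3$ with $a<r\le b$.

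If $b\le1$, the left count is $a+b=|I\triangle J|$. If $b\ge2$, the left count is $b-2$ when $a=0$, it is $1+(b-2)$ when $a=1$, and it is $b-a$ when $a\ge2$. These three counts are all at most $b-a$. $\square$

**Proposition 2.** [Total Savings] *If $X_1,\dots,X_k$ are $s$–$t$ cuts and the $Y_i$ are as in Lemma 1, then*

$$\sum_{i=1}^k\big(\lambda+c(Y_i)-c(X_i)\big)\le2\lambda.$$

*Proof.* Each $Z_r$ with $3\le r\le k$ is an $s$–$t$ cut. The second sum in Lemma 1 is thus at least $(k-2)\lambda$, which also holds when $k\le2$. $\square$

To apply this bound, the vertices are grouped by thresholds. Let $\eta=\varepsilon/3$ and define

$$\mathcal M=\{\lambda(1+\eta)^i\mid i\in\mathbb Z_{\ge0}\ \wedge\ \eta(1+\eta)^i<1\},$$

$$B_\mu=\{v\in V\setminus\{s,t\}\mid f(v)\le\mu\ \wedge\ \lambda+\ell(v)>\mu+\eta\mu\}.$$

Each $\mu\in\mathcal M$ satisfies $\lambda/(\eta\mu)>1$, and summing the geometric series gives

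$$|\mathcal M|\le\sum_{\mu\in\mathcal M}\frac{\lambda}{\eta\mu}\le\frac{1+\eta}{\eta^2}\le\frac{12}{\varepsilon^2}.\tag{1}$$

**Lemma 2.** *If $\lambda+\ell(v)>(1+\varepsilon)f(v)$, then $v\in B_\mu$ for some $\mu\in\mathcal M$ with $\mu\le(1+\varepsilon)f(v)$.*

*Proof.* Let $\mu$ be the smallest number $\lambda(1+\eta)^i$, $i\ge0$, that is at least $f(v)$. Since $f(v)\ge\lambda$, we have $\mu\le(1+\eta)f(v)$. Hence

$$\mu+\eta\mu\le(1+\eta)^2f(v)\le(1+\varepsilon)f(v)<\lambda+\ell(v)$$

and $v\in B_\mu$. Since $\ell(v)\le f(v)\le\mu$, the same inequality gives $\eta\mu<\lambda$, so $\mu\in\mathcal M$. $\square$

**Theorem 1.** [Few Cuts Suffice] *Every undirected instance has a family of at most $24/\varepsilon^2$ $s$–$t$ cuts with the following property. For each non-terminal $v$, either $\lambda+\ell(v)\le(1+\varepsilon)f(v)$, or some cut of the family contains $v$ and has capacity at most $(1+\varepsilon)f(v)$.*

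*Proof.* Fix $\mu\in\mathcal M$. The cuts $X_v$ with $v\in B_\mu$ have capacity at most $\mu$ and cover $B_\mu$. Let $X_1,\dots,X_k$ be a minimal subfamily covering $B_\mu$. By minimality, each $Y_i$ contains a vertex $u_i\in B_\mu$. Since $t\notin Y_i$,

$$\lambda+c(Y_i)-c(X_i)\ge\lambda+\ell(u_i)-\mu>\eta\mu.$$

Proposition 2 gives $k\le2\lambda/(\eta\mu)$. The union of these subfamilies has the required size by (1) and the required property by Lemma 2. $\square$

## 5 The Amortized Sub-Optimality Approximation

The proof of Theorem 1 is not yet an algorithm, because $B_\mu$ is unknown and may be a tiny fraction of $V$. This section shows how to find its vertices without testing them one at a time.

The outer loop follows the cut-threshold algorithm of Li and Panigrahi [13]: it samples vertices at a random rate, finds cuts containing a single sampled vertex, and discards the vertices inside these cuts. Their second step uses the isolating cuts lemma [1, 12], whose efficiency comes from the cuts being disjoint. Here all cuts contain $s$ and may overlap on most of the graph. This step is therefore replaced by a search based on Proposition 2, and progress is measured differently.

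**Searching a Sample** Let $T$ be a set of non-terminals. For a nonempty group $A\subseteq T$, write $\bar A=(T\setminus A)\cup\{t\}$ and define its score

$$\Gamma_T(A)=\lambda+\kappa(A,\bar A)-\kappa(A\cup\{s\},\bar A).$$

The score takes two minimum cut computations. It is high when $s$ can be forced to the side of $A$ at little cost.

**Lemma 3.** *The scores satisfy the following properties.*

1. *If $X$ is an $s$–$t$ cut with $X\cap T=\{v\}$, then $\Gamma_T(A)\ge\lambda+\ell(v)-c(X)$ for every group $A$ containing $v$.*
2. *If $A_1,\dots,A_k$ are disjoint groups, then $\sum_i\Gamma_T(A_i)\le2\lambda$.*

*Proof.* For the first property, let $P$ attain $\kappa(A,\bar A)$. The set $P\cup X$ contains $A\cup\{s\}$ and avoids $\bar A$, while $P\cap X$ contains $v$ and avoids $t$. By submodularity,

$$\kappa(A\cup\{s\},\bar A)+\ell(v)\le c(P\cup X)+c(P\cap X)\le\kappa(A,\bar A)+c(X).$$

For the second property, let $X_i$ attain $\kappa(A_i\cup\{s\},\bar A_i)$. It is an $s$–$t$ cut with $X_i\cap T=A_i$. As the groups are disjoint, $Y_i$ contains $A_i$ and avoids $\bar A_i$. Hence $\Gamma_T(A_i)\le\lambda+c(Y_i)-c(X_i)$ and Proposition 2 applies. $\square$

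These properties allow a search by repeated halving, as used for heavy hitters in data streams (e.g., [6]). For $\theta>0$, it proceeds as follows.

```
search(T, θ)
1  R ← ∅;
2  if T = ∅ then Groups ← ∅ else Groups ← {T};
3  while Groups ≠ ∅
4      do Kept ← {A ∈ Groups | Γ_T(A) > θ};
5         R ← R ∪ {v | {v} ∈ Kept};
6         Groups ← the two halves of each A ∈ Kept with |A| > 1;
7  return R;
```

In the rest of the section, let $L=\lceil\log_2n\rceil+1$.

**Proposition 3.** [Searching] *Algorithm* search *performs $O(1+L\lambda/\theta)$ minimum cut computations and returns at most $2\lambda/\theta$ vertices. They include every $v$ such that $X_v\cap T=\{v\}$ and $\lambda+\ell(v)-f(v)>\theta$.*

*Proof.* The loop has at most $L$ iterations. The groups kept in an iteration are disjoint, so Lemma 3(2) bounds their number by $2\lambda/\theta$. Hence at most $1+4L\lambda/\theta$ scores are computed. The returned singletons are disjoint too, which bounds $|R|$. Finally, if $v$ is as in the statement, every group containing it is kept, by Lemma 3(1). $\square$

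**Covering a Threshold** The next algorithm receives a threshold $\mu$ and a tolerance $\theta>0$. It maintains the set $U$ of vertices for which no solution of capacity at most $\mu+\theta$ has been certified.

```
cover(μ, θ)
1  U ← {v ∈ V \ {s,t} | λ + ℓ(v) > μ + θ};
2  repeat ⌈150 L² ln n⌉ times
3      choose j uniformly in {1, ..., L};
4      T ← each vertex of U, independently with probability 2^(-j);
5      for v ∈ search(T, θ)
6          do compute X_v;
7             if c(X_v) ≤ μ
8                then record X_v as a solution for each u ∈ U ∩ X_v;
9                     U ← U \ X_v;
```

**Proposition 4.** [Covering] *Algorithm* cover *performs $O((1+\lambda/\theta)\log^4n)$ minimum cut computations. When it stops, every non-terminal outside $U$ has a basic solution of capacity at most $\mu+\theta$ or a recorded solution of capacity at most $\mu$. With probability at least $1-n^{-8}$, every $v$ left in $U$ satisfies $f(v)>\mu$.*

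*Proof.* The first two claims follow from Proposition 3 and from lines 1 and 7–9. For the third, consider the start of an iteration of line 2 and let $B=\{v\in U\mid f(v)\le\mu\}$. For $v\in B$, let $D(v)=X_v\cap U$. Each $u\in D(v)$ satisfies $f(u)\le c(X_v)\le\mu$, and thus $v\in D(v)\subseteq B$. Moreover, $\lambda+\ell(v)-f(v)>\theta$. By Proposition 3,

$$\text{if } T\cap D(v)=\{v\},\text{ then the iteration removes all of } D(v).\tag{2}$$

The proof shows that the iteration decreases, in expectation, the potential

$$\Phi=\sum_{v\in B}\big(1+\ln|D(v)|\big)\le L\,|B|.$$

First we bound the probability that a vertex $u\in B$ is removed. Say that $v\in B$ has class $j$ if $2|D(v)|\le2^j<4|D(v)|$. Each $v$ has exactly one class, which lies in $\{1,\dots,L\}$. Let $W_j(u)$ be the set of vertices $v$ of class $j$ with $u\in D(v)$, and define

$$q_j(u)=\sum_{v\in W_j(u)}\frac1{|D(v)|},\qquad q(u)=\sum_{j=1}^Lq_j(u).$$

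Exchanging the order of summation gives $\sum_{u\in B}q(u)=|B|$.

Assume that line 3 chooses $j$ and let $p=2^{-j}$. Select a subset $W\subseteq W_j(u)$ of size $\min(|W_j(u)|,2^{j-1})$. Since $q_j(u)\le4p\,|W_j(u)|$, we have $p\,|W|\ge\min(q_j(u),1)/4$. For $v\in W$, consider the event that $v$ is the only sampled vertex of $D(v)\cup W$. This set has at most $2^j$ elements, so the event has probability at least $p(1-p)^{2^j-1}\ge p/e$. These events are disjoint and, by (2), each of them causes the removal of $u$. Averaging over $j$,

$$\Pr[u\text{ is removed}]\ge\frac1L\sum_{j=1}^L\frac{\min(q_j(u),1)}{4e}\ge\frac{\min(q(u),1)}{11L}.\tag{3}$$

Now observe that the term of $v$ in $\Phi$ decreases by at least the fraction of $D(v)$ that is removed. If $v$ stays in $B$, this follows from $-\ln(1-x)\ge x$. Otherwise the whole term, which is at least 1, disappears. Let $\Phi'$ be the new potential. By (3) and the inequality $x\min(x,1)\ge x-1/4$,

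$$\begin{aligned}
\mathbb E[\Phi-\Phi']&\ge\sum_{v\in B}\sum_{u\in D(v)}\frac{\Pr[u\text{ is removed}]}{|D(v)|}\\
&\ge\frac1{11L}\sum_{u\in B}q(u)\min(q(u),1)\\
&\ge\frac{3|B|}{44L}\ \ge\ \frac{\Phi}{15L^2}.
\end{aligned}$$

Initially $\Phi\le nL\le n^2$. After $150L^2\ln n$ iterations, its expectation is at most $n^2\cdot n^{-10}$. Since $\Phi\ge1$ whenever $B\ne\emptyset$, the claim follows from Markov's inequality. $\square$

**The Sub-Optimality Approximation Algorithm** The algorithm starts each vertex $v$ with its basic solution and the value $\lambda+\ell(v)$. It then calls cover$(\mu,\eta\mu)$ for each $\mu\in\mathcal M$ and keeps the best value and solution found for each vertex. The process is repeated with $s$ and $t$ exchanged. Recorded cuts are stored as bit vectors, so each solution is a pointer to a bit vector or to an edge of the tree.

**Theorem 2.** [Amortized Sub-Optimality for Minimum Cuts] *Given a Gomory–Hu tree, the full sub-optimality $(1+\varepsilon)$-approximation problem for undirected minimum cuts can be solved with probability at least $1-1/n$, using $O(\varepsilon^{-2}\log^4n)$ minimum cut computations and $O(m)$ additional time for each of them.*

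*Proof.* If $\varepsilon<1/n$, solving every forced problem exactly takes fewer than $2/\varepsilon$ computations. Assume then that $\varepsilon\ge1/n$. By (1), there are at most $24n^2$ calls to cover. By Proposition 4, they all succeed with probability at least $1-24n^{-6}\ge1-1/n$. In that case, each $v\in B_\mu$ with $\mu\in\mathcal M$ receives a cut of capacity at most $\mu$, and Lemma 2 gives the factor $1+\varepsilon$. The number of minimum cut computations is

$$\sum_{\mu\in\mathcal M}O\Big(\Big(1+\frac{\lambda}{\eta\mu}\Big)\log^4n\Big)=O(\varepsilon^{-2}\log^4n),$$

again by (1). $\square$

The time bound uses three published results on undirected graphs with polynomially bounded integer capacities. Each is a randomized algorithm that succeeds with high probability.

- A maximum flow can be computed in time $m^{1+o(1)}$ [5].
- A Gomory–Hu tree can be computed in time $m^{1+o(1)}$ [2].
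- For fixed $\xi>0$, a reweighted subgraph preserving every cut within a factor $1\pm\xi$, with $O(n\log n)$ edges in expectation, can be computed in expected time $O(m)+n\log^{O(1)}n$ [7].

**Theorem 3.** [Strong Amortization] *For fixed $\varepsilon$ and polynomially bounded integer capacities, the full sub-optimality $(1+\varepsilon)$-approximation problem for undirected minimum cuts can be solved with high probability in expected time $O(m)+n^{1+o(1)}$. In particular, on such graphs with $m\ge n^{1+\delta}$ for a fixed $\delta>0$, there is a strongly amortized scheme wrt every algorithm that reads its input.*

*Proof.* Sparsify $G$ with $\xi=\varepsilon/10$ and round each new capacity up to a multiple of $\xi/n^2$. Since every nontrivial cut of $G$ has capacity at least 1, the resulting graph $H$ satisfies

$$(1-\xi)\,c(X)\le c_H(X)\le(1+2\xi)\,c(X)$$

for all $X$. After scaling, its capacities are polynomially bounded integers. Compute a minimum cut and a Gomory–Hu tree of $H$, and apply Theorem 2 to $H$ with accuracy $\xi$. This takes expected time $n^{1+o(1)}$. Return the same vertex sets, with their values divided by $1-\xi$. These values bound the capacities of the sets in $G$ from above, and they exceed the forced optima by a factor of at most $(1+\xi)(1+2\xi)/(1-\xi)\le1+\varepsilon$. $\square$

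## 6 Hardness of Sub-Optimality for Minimum Cuts

This section examines how far these results can be improved. It first shows that the number of cuts in Theorem 1 has the right order.

**Lemma 4.** *For every integer $k\ge2$ and every $\varepsilon<1/(2k)$, there is an instance on which $k^2$ cuts are needed, in addition to the basic solutions, to give each vertex a $(1+\varepsilon)$-approximation.*

*Proof.* The graph has $k$ branches sharing only $s$ and $t$. Branch $i$ contains a path $s,z_{i,1},\dots,z_{i,k},t$. Its first edge has capacity 1, and the edge following $z_{i,j}$ has capacity $j+1$. A leaf $v_{i,j}$ is attached to $z_{i,j}$ with capacity $j+1$.

An $s$–$t$ cut pays at least 1 in each branch, and at least $j+1$ in branch $i$ if it contains $v_{i,j}$. Hence $\lambda=k$, attained only by $S^*=\{s\}$. Also $f(v_{i,j})=k+j$, attained by $s$ together with all $z_{i,h}$ and $v_{i,h}$ for $h\le j$.

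Separating $z_{i,j}$ from $t$ costs more than $j+1$, because a second path leads to $t$ through $s$ and another branch. Thus $C_{v_{i,j}}=\{v_{i,j}\}$ and the basic solution costs $k+j+1$. Since $\varepsilon(k+j)<1$, a $(1+\varepsilon)$-approximation for $v_{i,j}$ must be optimal, and the basic solution is not.

Finally, a cut that is optimal for two leaves would have to contain $v_{i,j}$ and $v_{i',j}$ for the same $j$ and some $i\ne i'$. Such a cut costs at least $k+2j$, so each leaf needs its own cut. $\square$

Consequently, an algorithm that returns only basic solutions and cuts produced by its minimum cut computations needs $\Omega(\varepsilon^{-2})$ computations. Within this class of algorithms, Theorem 2 is optimal up to the factor $\log^4n$.

The second result applies to all algorithms but is conditional. The Orthogonal Vectors problem receives two sets $P$ and $Q$ of $N$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2N\rceil$, and asks whether some $a\in P$ is orthogonal to some $b\in Q$. The Orthogonal Vectors conjecture states that, for every $\delta>0$, no randomized algorithm solves it in time $O(N^{2-\delta})$. It follows from the randomized Strong Exponential Time Hypothesis [17]. The proof below combines two known ideas: a reduction of the kind used for reachability counts and flows in directed graphs [4, 11], and the standard simulation of directed cuts by undirected ones.

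**Theorem 4.** [Exact Sub-Optimality] *Assume the Orthogonal Vectors conjecture, and consider undirected graphs with $O(n\log^2n)$ edges and polynomially bounded integer capacities. Even when $S^*$ is given, the values $f(v)$ cannot all be computed in time $O(m^{2-\delta})$ for any $\delta>0$. Nor can they be approximated within $1+\varepsilon$, for all $\varepsilon$, in time $O(m^\alpha\varepsilon^{-\gamma})$ with constants $\alpha,\gamma\ge0$ such that $\alpha+2\gamma<2$.*

*Proof.* Assume without loss of generality that no vector is zero, and discard the coordinates that no vector uses. Build a directed graph on $P$, $Q$, the coordinates, and $t$. It has an arc $a\to i$ of capacity $N$ when $a_i=1$, an arc $i\to b$ of capacity 1 when $b_i=1$, and an arc $b\to t$ of capacity 1 for each $b\in Q$. The maximum flow from $a$ to $t$ is the number $r(a)$ of vectors of $Q$ that are not orthogonal to $a$.

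Let $out(Y)$ and $in(Y)$ be the capacities of the arcs leaving and entering a set $Y$. Make every arc undirected and add a vertex $s$. For each non-terminal $v$, add an edge $\{s,v\}$ of capacity $in(\{v\})$ and an edge $\{v,t\}$ of capacity $out(\{v\})$, omitting edges of capacity zero. Let $M$ be the total capacity at $s$. For every set $Y$ of non-terminals,

$$\begin{aligned}
c(Y\cup\{s\})&=out(Y)+in(Y)+M+\sum_{v\in Y}\big(out(\{v\})-in(\{v\})\big)\\
&=M+2\,out(Y).
\end{aligned}\tag{4}$$

Hence $S^*=\{s\}$ is optimal and $f(a)=M+2r(a)$ for all $a\in P$. An orthogonal pair exists if and only if $f(a)<M+2N$ for some $a\in P$. The graph has $\Theta(N)$ vertices and $O(Nd)$ edges, which proves the first claim.

For the second claim, take $\varepsilon=1/(M+2N+1)$. Rounding the approximations down gives the exact values $f(a)$. Since $M=O(N^2d)$, the approximation algorithm would run in time $N^{\alpha+2\gamma}\log^{O(1)}N$ on this graph, contradicting the conjecture. $\square$

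## 7 Conclusion

This paper studied the sub-optimality problem for undirected minimum cuts with all variables considered at once. With randomization and polynomially bounded integer capacities, every fixed factor $1+\varepsilon$ is achievable in almost linear time, while the factor 1 is not, unless the Orthogonal Vectors conjecture fails. Both the small family of cuts and the search that finds them come from a single bound on total savings (Proposition 2).

Several questions remain open. One is whether the algorithm can be made deterministic, and another is whether it extends to pairs of forced variables. A third concerns the differences $f(v)-\lambda$. By (4), approximating them within a factor would approximate all minimum cuts to a fixed sink in a directed graph, a setting in which Lemma 1 no longer applies.
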